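# Plug-and-Play ADMM Beyond Bounded Denoisers: Fixed Point Convergence for Arbitrary Likelihoods or Arbitrary Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug-and-Play ADMM restores an image by alternating an inversion step with an off-the-shelf denoiser. Chan, Wang and Elgendy showed that it converges under an adaptive continuation scheme, provided that the data term has bounded gradients and the denoiser stays within $O(\sigma)$ of the identity. The first condition excludes constraints and photon counting likelihoods. The second excludes the Bayesian denoisers of every prior supported on a bounded set of images.

We show that either condition can be removed. If the denoiser approaches the identity at a Dini rate, the algorithm converges for every data term for which it is defined, and the Dini condition is sharp. If the data term has at most quadratic growth, the algorithm converges with the MAP denoiser of any prior. It also converges almost surely with the MMSE denoiser of any probability distribution, once the input is dithered. Without dithering this can fail, but we prove that dithering is unnecessary for a class that includes empirical and ReLU generative priors. Finally, we show that for bounded denoisers the worst-case stopping time of the adaptive rule has order $\log^2(1/\mathrm{tol})$.

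## I. Introduction

### A. MAP and ADMM

Model-based image restoration looks for a solution of

$$\min_{x\in\mathbb R^n}\ f(x)+\lambda g(x),\tag{1}$$

where the data term $f$ is a negative log-likelihood and $g$ encodes a prior. A solution is a maximum-a-posteriori (MAP) estimate. The alternating direction method of multipliers (ADMM) [5] gives each term its own copy of the unknown. A multiplier and a quadratic penalty of weight $\rho$ tie the two copies together.

### B. Plug-and-Play ADMM

The ADMM subproblem for $g$ is a denoising problem at noise level $\sigma=\sqrt{\lambda/\rho}$. Venkatakrishnan et al. [4] replaced it by a general denoiser $\mathcal D_\sigma$. Chan, Wang and Elgendy [1] added a rule that increases $\rho$ whenever progress stalls. Their main theorem states that the iterates converge if

$$\|\nabla f(x)\|\le L\sqrt n\qquad\text{and}\qquad\|\mathcal D_\sigma(z)-z\|^2\le Cn\sigma^2.\tag{2}$$

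A denoiser with the second property is called *bounded*. It need not be continuous.

### C. Challenges of the Continuation Scheme

This theorem leaves three questions.

1. **The data term.** The gradient bound fails for hard constraints and for Poisson likelihoods. It also fails for the single photon likelihood studied in [1]. Is any condition on $f$ needed?
2. **The prior.** If images lie on a thin set, a good denoiser pulls its input towards that set even for tiny $\sigma$. Does the scheme converge when the denoiser does not approach the identity?
3. **The speed.** Lemma 2 of [1] asserts that the residuals decay geometrically, but its proof has a gap [2]. What is the true rate?

### D. Related Works

Gavaskar and Chaudhury [2] completed the convergence proof of [1] under (2), by bounding the residuals with a piecewise geometric sequence. Shrestha and Fu [3] extended the theorem to a score-based denoiser with noise injection. They give conditions under which that denoiser is bounded with high probability, and they keep the gradient bound. These are the results closest to ours.

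For a fixed denoiser, convergence is known under Lipschitz conditions [6], [7] or proximal structure [8]. This includes minimum mean squared error (MMSE) denoisers [9].

Decreasing noise levels have also been analyzed for other algorithms. Martin et al. [13] treat summable step sizes. Hurault [10] covers compactly supported priors and smooth data terms, with $\sigma$ decreasing to a positive floor. Lagier et al. [11] let $\sigma\to0$ and reach a MAP estimate, for log-concave priors whose log-density has a bounded third derivative. Park et al. [12] assume that the smoothed gradients converge locally uniformly as $\sigma\to0$. The works [10]–[12] obtain stationarity or optimality, which neither [1] nor the present paper does. They do not cover singular priors as $\sigma\to0$.

Our proofs borrow several ideas. The division into blocks of constant penalty follows [2]. Comparison with the previous iterate and the Łojasiewicz length estimate are standard for proximal methods [15]. The descent property of posterior means is known from mean shift [16]. Adding noise before denoising is used in [3], [12]–[14]. That a small random tilt concentrates a Gibbs measure is a familiar device in statistical physics, and we quantify it by Stein's identity [17].

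### E. Contributions

First, we remove the assumption on $f$ from the theorem of [1], and we enlarge the bounded denoisers to a sharp class. The algorithm is unchanged.

Second, we prove convergence for denoisers that need not approach the identity. These include approximate MAP denoisers and dithered approximate MMSE denoisers of arbitrary priors. No density, smoothness, convexity or moment condition is imposed on the prior.

Third, we determine the worst-case stopping time. The result disproves the geometric rate asserted in [1].

Section II states the results and Section III gives applications. Counterexamples and proofs are in the appendices.

## II. Plug-and-Play ADMM and Convergence

Throughout, $f:\mathbb R^n\to(-\infty,+\infty]$ and $\|\cdot\|$ is the Euclidean norm. A constraint such as $x\in[0,1]^n$ is imposed by setting $f=+\infty$ elsewhere. Whenever we write an argmin, we assume that the minimum is finite and attained. Ties may be broken arbitrarily.

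### A. Plug-and-Play ADMM

We study the algorithm of [1]. Its residual is

$$\Delta_k=\|x_k-x_{k-1}\|+\|v_k-v_{k-1}\|+\|u_k-u_{k-1}\|,\qquad\Delta_0=0.\tag{3}$$

We omit the factor $1/\sqrt n$ used in [1], since it does not affect the iterates.

> **Algorithm 1.** Input: $x_0,v_0,u_0\in\mathbb R^n$, $\rho_0,\lambda>0$, $\gamma>1$, $\eta\in[0,1)$. For $k=0,1,\dots$, set $\sigma_k=\sqrt{\lambda/\rho_k}$ and compute:
>
> 1. $x_{k+1}\in\operatorname{argmin}_x\ f(x)+\frac{\rho_k}2\|x-(v_k-u_k)\|^2$.
> 2. $z_k=x_{k+1}+u_k$ and $v_{k+1}=\mathcal D_{\sigma_k}(z_k)$.
> 3. $u_{k+1}=z_k-v_{k+1}$.
> 4. $\rho_{k+1}=\gamma\rho_k$ if $\Delta_{k+1}\ge\eta\Delta_k$, and $\rho_{k+1}=\rho_k$ otherwise.

The choice $\eta=0$ is the monotone rule $\rho_k=\rho_0\gamma^k$. The possible noise levels are

$$s_j=\sigma_0\gamma^{-j/2},\qquad j=0,1,\dots$$

**Remark 1 (Dithering).** In one case below, the denoiser is called on a perturbed input:

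$$v_{k+1}=\mathcal D_{s_j}(z_k+s_j\xi_j)\qquad\text{whenever }\sigma_k=s_j.\tag{4}$$

The vector $\xi_j\sim\mathcal N(0,I)$ is drawn at the first call at level $s_j$, independently of the past. It is reused while the level stays the same. In this case all choices made by the algorithm are assumed measurable.

### B. Finite Length and Fixed Point Convergence

Fixed point convergence, in the sense of [1], means that $(x_k,v_k,u_k)$ has a limit. We prove that the run has *finite length*, that is, $\sum_k\Delta_k<\infty$. This implies fixed point convergence. As in [1], the limit need not solve a problem of the form (1).

### C. Convergence Analysis of Plug-and-Play ADMM

We compare the denoiser with a reference family.

**Definition 1 (Dini-close).** A denoiser $\mathcal D_\sigma$ is *Dini-close* to a family $\mathcal R_\sigma$ if there is a nondecreasing $\omega:(0,\sigma_0]\to[0,\infty)$ such that, for all $z$ and all $\sigma\le\sigma_0$,

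$$\|\mathcal D_\sigma(z)-\mathcal R_\sigma(z)\|\le\omega(\sigma)(1+\|z\|),\qquad\int_0^{\sigma_0}\frac{\omega(\sigma)}\sigma\,d\sigma<\infty.\tag{5}$$

By monotonicity, the integral is finite exactly when $\sum_j\omega(s_j)<\infty$.

We use three reference families. The first is the identity. The other two are the MAP denoiser of a function $g:\mathbb R^n\to(-\infty,+\infty]$ and the MMSE denoiser of a probability measure $\mu$:

$$\mathcal P_\sigma(z)\in\operatorname*{argmin}_v\ \sigma^2g(v)+\tfrac12\|v-z\|^2,\qquad
\mathcal M_\sigma(z)=\frac{\int x\,e^{-\|z-x\|^2/2\sigma^2}d\mu(x)}{\int e^{-\|z-x\|^2/2\sigma^2}d\mu(x)}.$$

**Example 1.** Every bounded denoiser is Dini-close to the identity. So is the Wiener filter $z/(1+\sigma^2)$, which is not bounded. A bounded denoiser followed by clipping to $[0,1]^n$ is Dini-close to the projection onto that box, which is a MAP denoiser.

When the reference is not the identity, we need a growth condition on $f$. It follows from the gradient bound in (2), and it does not require continuity.

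**Assumption 1.** There is a constant $C$ with $|f(x)|\le C(1+\|x\|^2)$ for all $x$.

**Definition 2 (Tame prior).** A probability measure $\mu$ is *tame* if its support $S$ is compact and semialgebraic, and there are $c,d>0$ with $\mu(\mathbb B(x,r))\ge cr^d$ for all $x\in S$ and $0<r\le1$. Here $\mathbb B(x,r)$ is the closed ball.

Our main result is the following.

**Theorem 1 (Fixed Point Convergence).** *For all parameters and all initial points, Algorithm 1 has finite length in each of the following cases.*

- **(a)** *$f$ is arbitrary, and $\mathcal D_\sigma$ is Dini-close to the identity.*
- **(b)** *Assumption 1 holds, and $\mathcal D_\sigma$ is Dini-close to a MAP denoiser of an arbitrary $g$.*
- **(c)** *Assumption 1 holds, $\mathcal D_\sigma$ is Dini-close to the MMSE denoiser of an arbitrary probability measure $\mu$, and the input is dithered as in (4). Here all conclusions hold almost surely.*
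- **(d)** *Assumption 1 holds, and $\mathcal D_\sigma$ is Dini-close to the MMSE denoiser of a tame prior, with $\omega(\sigma)=O(\sigma^p)$ for some $p>0$.*

*In particular, $(x_k,v_k,u_k)\to(x^*,v^*,u^*)$ with $x^*=v^*$. If $\rho_k\to\infty$, then $u^*=0$, and $x^*$ lies in $\overline{\operatorname{dom}f}$ in case (a), in $\overline{\operatorname{dom}g}$ in case (b), and in $\operatorname{supp}\mu$ in case (c).*

*Proof.* See Appendix B. ∎

The theorem of [1] is a special case of (a). Its proof relies on both subproblems moving their inputs very little. In Theorem 1, only one of them is assumed to do so. The other decreases an energy, and each increase of $\rho$ discounts that energy by the factor $\gamma$. For an MMSE denoiser, the posterior variance is a part of the energy that escapes this discount. Dithering makes that part small.

The next result shows why the hypotheses are there.

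**Proposition 1 (Sharpness).**

1. *For every nondecreasing $\omega$ whose integral in (5) diverges, case (a) fails with $f=0$.*
2. *For every $\epsilon>0$, case (a) fails if $1+\|z\|$ in (5) is replaced by $1+\|z\|^{1+\epsilon}$.*
3. *Case (b) fails for arbitrary $f$, even when (1) has a solution.*
4. *Case (c) fails without dithering, even for $f=0$ and the exact MMSE denoiser of a compactly supported prior.*

*Proof.* See Appendix A. ∎

**Remark 2 (Inexact inversion).** Suppose that $f$ is bounded below and $f(x_1)<\infty$. The proof of (a) then only needs $x_{k+1}$ to be no worse than $x_k$ in Step 1. Any warm-started descent method may therefore replace exact minimization.

### D. Stopping Criteria

The criterion of [1] stops at $\tau(\varepsilon)=\min\{k\ge1:\Delta_k\le\varepsilon\}$. For a run with $0<\eta<1$, define

$$\Lambda=\log\gamma\cdot\log(1/\eta)\cdot\limsup_{\varepsilon\to0}\frac{\tau(\varepsilon)}{\log^2(1/\varepsilon)}.$$

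**Theorem 2 (Worst-Case Stopping Time).** *Fix $\gamma>1$ and $0<\eta<1$.*

1. *In case (a) with $\omega(\sigma)=O(\sigma)$, every run has $\Lambda\le1$. This includes every bounded denoiser with every data term.*
2. *If $\eta>1/2$, some run with a convex $f$ and a bounded denoiser has $\Lambda=1$.*
3. *For every $\eta$, some run with $f=0$ and a bounded denoiser has $\Lambda\ge1/3$.*

*Proof.* See Appendix C. ∎

Under (2), an upper bound of order $\log^2(1/\varepsilon)$ can also be read from the estimates in [2]. Part 3 shows that this order is attained under (2). Hence the bound $\Delta_k\le C\delta^k$ with $\delta<1$ in [1, Lemma 2] is false for the adaptive rule.

## III. Applications

### A. Image Super-Resolution

The data term $f(x)=\|Ax-y_{\rm obs}\|^2$ satisfies Assumption 1 for every matrix $A$, so all four cases apply. Case (b) covers projections onto sparse vectors, low-rank matrices, or any nonempty closed set. Case (c) covers the ideal denoiser of a diffusion model for any data distribution.

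Case (d) covers the empirical distribution of a finite training set. It also covers the law of $G(U)$, where $U$ is uniform on $[0,1]^d$ and $G$ is a ReLU network. Indeed, $G([0,1]^d)$ is compact and semialgebraic. Since $G$ is Lipschitz, the preimage of $\mathbb B(G(u),r)$ has volume at least $cr^d$.

### B. Single Photon Imaging

The data term of [1] for a quanta image sensor is

$$f(x)=\sum_i\Big[K_i^0\,\frac{\alpha x_i}K-K_i^1\log\big(1-e^{-\alpha x_i/K}\big)\Big],\qquad x\in[0,1]^n,$$

where $K_i^0$ and $K_i^1$ count the zeros and ones among the $K$ detectors of pixel $i$, and $\alpha$ is the gain. Its gradient is unbounded as soon as some $K_i^1>0$. Case (a) applies to it, as it does to Poisson, phase retrieval and noiseless data terms.

Besides bounded denoisers, one may use $\mathcal M_\sigma$ for any prior with $d\mu\ge ce^{-C\|x\|^2}dx$. Examples are nondegenerate Gaussian mixtures and Bernoulli–Gaussian priors. Lemma 2(ii) below, with $x=y$ and $r=\sigma$, shows that these denoisers are Dini-close to the identity, with $\omega(\sigma)=C'\sigma\sqrt{\log(e\sigma_0/\sigma)}$.

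## IV. Conclusion

The continuation scheme of [1] converges for arbitrary data terms when the denoiser approaches the identity at a Dini rate. For data terms of quadratic growth, it converges with MAP denoisers and dithered MMSE denoisers of arbitrary priors. The data term and the prior cannot both be arbitrary. For bounded denoisers, the adaptive rule needs on the order of $\log^2(1/\varepsilon)$ iterations in the worst case. These results concern convergence only, and they do not bound the reconstruction error of the limit.

## Appendix A: Counterexamples

We prove Proposition 1. When $f=0$, we have $z_k=v_k$, and so $v_{k+1}=\mathcal D_{\sigma_k}(v_k)$. Also, $\sigma_k\ge s_k$ in every run.

**Part 1.** Let $n=1$ and $\mathcal D_\sigma(z)=z+\omega(\sigma)$. Then $v_k\ge v_0+\sum_{i<k}\omega(s_i)\to\infty$.

**Part 2.** Let $n=1$, $f=0$ and $\mathcal D_\sigma(z)=z+\sigma|z|^{1+\epsilon}$. Choose $v_0>0$ with $s_0v_0^\epsilon\ge\gamma^{1/(2\epsilon)}$. By induction, $s_kv_k^\epsilon\ge\gamma^{1/(2\epsilon)}$ and $v_{k+1}\ge\gamma^{1/(2\epsilon)}v_k$. Hence $v_k\to\infty$.

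**Part 3.** Let $f$ vanish on $\{0,10\}$ and $g$ vanish on $\{-1,1,10\}$, both being $+\infty$ elsewhere. Use $\mathcal P_\sigma$ and start from $v_0=-1$, $u_0=1/2$. Then $x_k=0$, $v_k=(-1)^{k+1}$ and $u_k=(-1)^k/2$ for all $k\ge1$.

**Part 4.** Let $n=3$, $f=0$ and $\eta=0$. Put $t_k=1/(2s_k^2)$ and $\kappa=1-\gamma^{-1/2}$. Choose $A\ge32/\kappa$ so large that

$$G_i:=\kappa At_{i-2}/i^2\ge4i\qquad\text{for all }i\ge2.$$

Let $p_i$ be the point of the unit circle at angle $\sum_{l=1}^i1/l$. For $i\ge1$, define

$$b_i^2=1+\sum_{l\ge i}\frac A{(l+1)^2},\qquad c_1=0,\qquad c_{i+1}=c_i+\frac{A\,t_i\,\gamma^{-1/2}}{(i+1)^2}.$$

Let $\mu$ give each of the two points $(p_i,\pm b_i)$ a mass proportional to $e^{-c_i}$. These masses are summable and the support is compact. Start from $v_0=(p_0,0)$. We claim that

$$v_k=(\tilde p_k,0)\qquad\text{with}\qquad\|\tilde p_k-p_k\|\le\frac1{k+1}.$$

Suppose this holds for $k$. The posterior weight of pair $i$ is proportional to $\exp(-S_i-t_k\|\tilde p_k-p_i\|^2)$, where $S_i=c_i+t_kb_i^2$. The difference

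$$S_{i+1}-S_i=\frac{A\,(t_i\gamma^{-1/2}-t_k)}{(i+1)^2}$$

is negative for $i\le k$ and positive for $i\ge k+1$. The two differences adjacent to $k+1$ give $S_i-S_{k+1}\ge G_{k+2}$ for all $i\ne k+1$. For $i\ge k+2$ we also have $S_i-S_{k+1}\ge S_i-S_{i-1}\ge G_i$. Moreover,

$$t_k\|\tilde p_k-p_{k+1}\|^2\le\frac{4t_k}{(k+1)^2}\le\frac{G_{k+2}}2.$$

The total posterior probability of the pairs $i\neq k+1$ is therefore at most

$$\sum_{i\ne k+1}e^{-(S_i-S_{k+1})/2}\le ke^{-2(k+2)}+\sum_{i\ge k+2}e^{-2i}\le\frac1{2(k+2)}.$$

By symmetry, the third coordinate of $v_{k+1}$ is zero. The circle has diameter 2, so the claim follows for $k+1$. Since the harmonic series diverges, $v_k$ accumulates at every point of the circle. ∎

## Appendix B: Proof of Theorem 1

In this proof, $C$ denotes a finite constant that may depend on the run, but not on the iteration or block index. Two auxiliary lemmas follow the proof.

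For $k\ge1$, Steps 2 and 3 give

$$z_{k-1}=v_k+u_k,\qquad x_k-v_k=u_k-u_{k-1}.\tag{6}$$

Thus $x^*=v^*$ whenever the iterates converge. For $k\ge2$, (6) also gives

$$\Delta_k\le2\min\{\|x_k-x_{k-1}\|,\|v_k-v_{k-1}\|\}+2\|u_k\|+3\|u_{k-1}\|+\|u_{k-2}\|.\tag{7}$$

If $\rho_k$ increases only finitely often, then $\Delta_{k+1}<\eta\Delta_k$ for all large $k$, and the length is finite. We therefore assume that $\rho_k\to\infty$.

Let $k_j$ be the first index with $\sigma_k=s_j$. We call $\{k:k_j\le k<k_{j+1}\}$ *block $j$*. Set

$$a_j=\Delta_{k_j},\qquad N_k=\max_{i\le k}\,(1+\|x_i\|+\|v_i\|+\|u_i\|),\qquad R_j=N_{k_j}.$$

By (6), $1+\|z_{k-1}\|\le N_k$. By Step 4,

$$\sum_{k_j\le k<k_{j+1}}\Delta_k\le\frac{a_j}{1-\eta}.\tag{8}$$

By Lemma 1, it suffices to find a summable sequence $\beta_j\ge0$ such that

$$a_j\le\beta_jR_j\qquad\text{for all large }j.\tag{9}$$

### 1. Case (a)

Put $\omega_j=\omega(s_{j-3})$. By (5), $\|u_i\|\le\omega(\sigma_{i-1})N_i$ for $i\ge1$. So for $k$ in block $j\ge3$, each of $\|u_k\|,\|u_{k-1}\|,\|u_{k-2}\|$ is at most $\omega_jN_k$. Writing $d_k=\|x_k-x_{k-1}\|$, we obtain from (7)

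$$a_j\le2d_{k_j}+6\omega_jR_j.\tag{10}$$

The subproblem defining $x_k$ is centered at $v_{k-1}-u_{k-1}=x_{k-1}+u_{k-2}-2u_{k-1}$. Compare its values at $x_k$ and $x_{k-1}$, and expand the square. For $k$ in block $j\geq3$, this gives

$$f(x_k)-f(x_{k-1})+\tfrac12\rho_{k-1}d_k^2\le3\rho_{k-1}\omega_jN_kd_k.\tag{11}$$

The minimality of $x_1$ gives $f(x)\ge f(x_1)-\frac{\rho_0}2\|x-v_0+u_0\|^2$ for all $x$. Hence $f(x_{k_J})\ge-CR_J^2$.

Sum (11) over $k_3\le k\le k_J$. Among the squares on the left, keep only those with $k=k_j$. On the right, use $d_k\le\Delta_k$ and (8). The result is

$$\sum_{j=3}^J\gamma^jd_{k_j}^2\le CR_J^2+CR_J\sum_{j=3}^J\gamma^j\omega_ja_j.$$

Let $X_J^2=\sum_{j=3}^J\gamma^ja_j^2$ and $Y_J^2=1+\sum_{j=3}^J\gamma^j\omega_j^2$. By (10) and the Cauchy–Schwarz inequality,

$$X_J^2\le C\,(R_J^2Y_J^2+R_JY_JX_J).$$

Hence $X_J\le CR_JY_J$, and in particular

$$a_J\le CR_J\,\gamma^{-J/2}Y_J.\tag{12}$$

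We have $\gamma^{-J/2}Y_J\le\gamma^{-J/2}+\sum_{j=3}^J\gamma^{-(J-j)/2}\omega_j$. The last term is a convolution of two summable sequences, so it is summable in $J$. This proves (9).

The run is then bounded, so $u_k\to0$. Since $x_k\in\operatorname{dom}f$ for $k\ge1$, the limit lies in $\overline{\operatorname{dom}f}$.

### 2. Common estimates for cases (b)–(d)

In these cases, the reference denoiser at input $y$ returns $m(\pi)$, where $\pi$ minimizes

$$Q_\sigma(y,\pi)=\tfrac12\|y-m(\pi)\|^2+\tfrac12V(\pi)+\sigma^2K(\pi).$$

- In (b), $\pi$ ranges over $\operatorname{dom}g$, with $m(\pi)=\pi$, $V=0$ and $K=g$.
- In (c) and (d), $\pi$ ranges over probability measures with finite second moment and finite relative entropy $K(\pi)=\mathrm{KL}(\pi\,|\,\mu)$. Here $m(\pi)$ is the mean and $V(\pi)=\int\|x-m(\pi)\|^2d\pi$. The minimizer is the posterior, by Lemma 2(i).

In all three cases,

$$K(\pi)\ge-C(1+\|m(\pi)\|)^2.\tag{13}$$

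For (b), this follows from the existence of $\mathcal P_{\sigma_0}(0)$. Otherwise $K\ge0$.

Put $\xi_j=0$ in (b) and (d). For $k$ in block $j$, let $y_k=z_k+s_j\xi_j$ be the input of the denoiser, and let $\pi_k$ be the corresponding minimizer. Define

$$w_k=m(\pi_k),\qquad H_k=Q_{\sigma_k}(y_k,\pi_k),\qquad E_j=H_{k_j}.$$

In (c), Lemma 2(iii) shows that almost surely, for all large $j$,

$$s_j\|\xi_j\|\le s_j^{1/4},\qquad V(\pi_{k_j})\le s_j^{1/2}(1+\|z_{k_j}\|).\tag{14}$$

We fix such a run. In (b), both inequalities are trivial. In (d), the first is trivial and the second will not be used. From now on, all indices are sufficiently large.

*The inversion step.* Compare $x_{k+1}$ with the center $c=v_k-u_k$ in Step 1. Assumption 1 gives

$$\|x_{k+1}-c\|^2\le C\sigma_k^2\,(1+\|c\|^2+\|x_{k+1}-c\|^2).$$

For small $\sigma_k$, the last term can be absorbed on the left. Since $x_{k+1}-c=z_k-v_k$,

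$$\|z_k-v_k\|\le C\sigma_k(1+\|v_k\|+\|u_k\|).\tag{15}$$

In particular, if the run converges, then $u_{k+1}=z_k-v_{k+1}\to0$.

Let $I_j=\{k:k_{j-1}<k\le k_j\}$, and put

$$\epsilon_j=\omega(s_{j-1})+s_j^{1/4},\qquad\delta_j=\epsilon_jR_j.$$

The sequence $\epsilon_j$ is summable. By (5), $\|v_k-w_{k-1}\|\le2\omega(\sigma_{k-1})N_k$. Together with (14) and (15), this gives

$$\|y_k-w_{k-1}\|\le C\delta_j,\qquad\|y_k\|+\|w_{k-1}\|\le CR_j\qquad(k\in I_j).\tag{16}$$

*Lengths.* Define

$$b_k=\|y_k-y_{k-1}\|,\qquad B_j^2=\sum_{k\in I_j}b_k^2,\qquad\ell_j=\sum_{k\in I_j}b_k.$$

We have $u_i=(z_i-v_i)-(z_i-z_{i-1})$. So $\|u_i\|\le b_i+Cs_j^{1/4}R_j$ for $k_j-2\le i\le k_j$. These three indices lie in $I_{j-2}\cup I_{j-1}\cup I_j$. Also, $v_k-v_{k-1}=(z_{k-1}-v_{k-1})-u_k$. Thus (7) yields

$$a_j\le C\,(B_j+B_{j-1}+B_{j-2}+s_j^{1/4}R_j).\tag{17}$$

For $k_{j-1}<k<k_j$, the inputs $y_k$ and $y_{k-1}$ share their dither. Hence $b_k=\|z_k-z_{k-1}\|\le\Delta_{k+1}$ by (6). It follows from (8) that $\ell_j\le a_{j-1}/(1-\eta)+a_j+B_j$. By (17), there is $C_1\ge1$ with

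$$\ell_j^2\le C_1\,(B_j^2+B_{j-1}^2+B_{j-2}^2+B_{j-3}^2+\delta_j^2).\tag{18}$$

*Descent.* By minimality, $H_k\le Q_{\sigma_k}(y_k,\pi_{k-1})$. Expanding the right side gives

$$H_k\le H_{k-1}-\tfrac12b_k^2+\langle y_k-w_{k-1},\,y_k-y_{k-1}\rangle-(\sigma_{k-1}^2-\sigma_k^2)K(\pi_{k-1}).$$

For $k\in I_j$, the last term vanishes unless $k=k_j$. There it is at most $C\delta_j^2$, by (13) and (16). Summing over $I_j$ gives

$$E_j\le E_{j-1}-\tfrac12B_j^2+C\delta_j\ell_j+C\delta_j^2.\tag{19}$$

Finally, (13) gives $Q_\sigma(y,\pi)\ge\frac12\|y-m(\pi)\|^2-C\sigma^2(1+\|m(\pi)\|)^2$. For small $\sigma$, this is at least $-2C\sigma^2(1+\|y\|)^2$. By (16),

$$E_j\ge-C\delta_j^2.\tag{20}$$

### 3. Cases (b) and (c)

We test the minimization at time $k_j$ with $\pi=\pi_{k_{j-1}}$, the minimizer from the *start* of the preceding block. Its three terms are bounded as follows.

- By (16) at $k=k_{j-1}+1$, we have $\|y_{k_j}-m(\pi)\|\le\ell_j+C\delta_j$.
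- By (14), we have $V(\pi)\le C\delta_j^2$.
- Since $s_{j-1}^2K(\pi)\le E_{j-1}$, we have $s_j^2K(\pi)\le E_{j-1}/\gamma$.

Therefore

$$E_j\le\gamma^{-1}E_{j-1}+\ell_j^2+C\delta_j^2.\tag{21}$$

Let $\alpha=1/(240C_1)$ and $q=1-\alpha(1-1/\gamma)\in(1/2,1)$. Add $1-\alpha$ times (19) to $\alpha$ times (21), and use $C\delta_j\ell_j\le\alpha\ell_j^2+C^2\delta_j^2/(4\alpha)$. With (18), this gives

$$E_j\le qE_{j-1}-\tfrac14B_j^2+\tfrac1{120}\sum_{i=0}^3B_{j-i}^2+C\delta_j^2.$$

Multiply by $q^{-j}$ and sum from a fixed large $j_0$ to $J$. Since $\sum_{i=0}^3q^{-i}\le15$, the terms with coefficient $1/120$ cancel at most half of the negative terms, up to a constant. Hence

$$q^{-J}E_J+\tfrac18\sum_{j=j_0}^Jq^{-j}B_j^2\le C+C\sum_{j=j_0}^Jq^{-j}\delta_j^2.$$

Using (20) and $1\le R_j\le R_J$, we obtain

$$|E_J|+B_J^2\le C\,\tilde\beta_J^{\,2}R_J^2,\qquad\tilde\beta_J=q^{J/2}+\sum_{j=j_0}^Jq^{(J-j)/2}\epsilon_j.$$

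The sequence $\tilde\beta_J$ is summable. So (17) proves (9), and the length is finite.

In (b), we have $w_k\in\operatorname{dom}g$ and $v_{k+1}-w_k\to0$. Hence $x^*\in\overline{\operatorname{dom}g}$. In (c), Lemma 2(ii) gives $\operatorname{dist}(y_{k_j},\operatorname{supp}\mu)^2\le2E_j\to0$. Since $y_{k_j}\to x^*$, the limit lies in $\operatorname{supp}\mu$.

### 4. Case (d)

We use two published results.

- **Łojasiewicz inequality [18].** Let $h$ be locally Lipschitz and semialgebraic, let $U$ be bounded, and let $c\in\mathbb R$. There are $\vartheta\in[1/2,1)$ and $C,r>0$ with the following property. If $y\in U$, $|h(y)-c|<r$, and $p$ is a Clarke subgradient of $h$ at $y$, then $|h(y)-c|^\vartheta\le C\|p\|$.
- **Brøndsted–Rockafellar theorem [19].** Let $\psi$ be finite and convex. Suppose that $\psi(\cdot)\ge\psi(y)+\langle w,\cdot-y\rangle-e$ with $e>0$. Then there are $y'$ and $w'\in\partial\psi(y')$ with $\|y'-y\|\le\sqrt e$ and $\|w'-w\|\le\sqrt e$.

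*The run is bounded.* Since $w_k\in\operatorname{conv}S$, we have $\|v_{k+1}\|\le C+\omega(\sigma_k)\|z_k\|$. With Step 3 and (15), this gives

$$2\|v_{k+1}\|+\|u_{k+1}\|\le3\|v_{k+1}\|+\|z_k\|\le C+\big(\tfrac12+o(1)\big)(2\|v_k\|+\|u_k\|).$$

So $v_k$ and $u_k$ are bounded, and by (6) so is $x_k$. We can thus fix $\zeta\in(0,1)$ with $\delta_j+\sqrt{s_j}=O(\zeta^j)$.

*The energy converges.* By (18), (19) and Young's inequality,

$$E_j\le E_{j-1}-\tfrac12B_j^2+\tfrac1{16}\sum_{i=0}^3B_{j-i}^2+C\zeta^{2j}.$$

Since $E_j\ge0$, summation gives $\sum_jB_j^2<\infty$. The positive increments of $E_j$ are then summable, so $E_j$ has a limit $E^*$. Put

$$T_j=\sum_{i\ge j-2}B_i^2,\qquad W_j^2=T_j-T_{j+4}=\sum_{i=j-2}^{j+1}B_i^2.$$

Summing the same inequality over all indices greater than $j$ gives

$$T_j\le C\,(|E_j-E^*|+W_j^2+\zeta^j).\tag{22}$$

*The energy gap is small.* Let $h_\sigma$ be as in Lemma 2, and let $h_0=\frac12\operatorname{dist}(\cdot,S)^2$. The function $h_0$ is locally Lipschitz and semialgebraic. For each $\sigma\ge0$, the function $\psi_\sigma=\frac12\|\cdot\|^2-h_\sigma$ is a supremum of affine functions, so it is convex. For $\sigma>0$, its gradient is $\mathcal M_\sigma$.

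Lemma 2(ii) gives $h_0\le h_\sigma$ everywhere. Applied with $r=\sigma$ at a nearest point of $S$, it also gives $h_\sigma\le h_0+C\sigma$ on bounded sets, because $\mu$ is tame. For $y=y_{k_j}$ and $w=w_{k_j}$, it follows that

$$\psi_0(\cdot)\ge\psi_{s_j}(\cdot)\ge\psi_0(y)+\langle w,\cdot-y\rangle-Cs_j.$$

Take $y'$ and $w'$ from the Brøndsted–Rockafellar theorem. Then $y'-w'$ is a Clarke subgradient of $h_0$ at $y'$. By (16) at $k=k_j+1$, we have $\|y-w\|\le B_{j+1}+C\delta_{j+1}$. Hence

$$\|y'-w'\|\le W_j+C\zeta^j,\qquad|h_0(y')-E_j|\le C\zeta^j.$$

The Łojasiewicz inequality at the level $E^*$ now gives $|E_j-E^*|\le C(W_j^{1/\vartheta}+\zeta^j)$. Since $W_j$ is bounded and $1/\vartheta\le2$, (22) yields

$$T_j\le C\,(W_j^{1/\vartheta}+\zeta^j).\tag{23}$$

*The length is finite.* Put $U_j=T_j+\zeta^j$ and

$$P_j^2=U_j-U_{j+4}=W_j^2+(1-\zeta^4)\zeta^j>0.$$

Both $W_j^{1/\vartheta}$ and $\zeta^j$ are at most $CP_j^{1/\vartheta}$. So (23) gives $U_j^\vartheta\le CP_j$. By concavity of $t\mapsto t^{1-\vartheta}$,

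$$P_j\le C\,\frac{U_j-U_{j+4}}{U_j^\vartheta}\le\frac C{1-\vartheta}\big(U_j^{1-\vartheta}-U_{j+4}^{1-\vartheta}\big).$$

The right side telescopes, and $B_j\le P_j$. Hence $\sum_jB_j<\infty$. By (17) and (8), the length is finite. This proves Theorem 1. ∎

**Lemma 1.** *If (9) holds with $\sum_j\beta_j<\infty$, then $R_j$ is bounded and $\sum_k\Delta_k<\infty$.*

*Proof.* The triangle inequality and (8) give $R_j\le R_{j-1}+a_{j-1}/(1-\eta)+a_j$. For large $j$ we have $\beta_j\le1/2$, and so

$$R_j\le\frac{1+\beta_{j-1}/(1-\eta)}{1-\beta_j}\,R_{j-1}.$$

The product of these factors converges, so $R_j$ is bounded. Then $\sum_ja_j<\infty$ by (9), and (8) finishes the proof. ∎

**Lemma 2.** *Let $\mu$ be any probability measure on $\mathbb R^n$. Define*

$$h_\sigma(y)=-\sigma^2\log\int e^{-\|y-x\|^2/2\sigma^2}d\mu(x),$$

*and let $\pi_{\sigma,y}$ be the posterior, whose density with respect to $\mu$ is proportional to $e^{-\|y-x\|^2/2\sigma^2}$.*

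- (i) *The minimum of $Q_\sigma(y,\cdot)$ equals $h_\sigma(y)$ and is attained at $\pi_{\sigma,y}$.*
- (ii) *For every $x$ and every $r>0$,*
$$\tfrac12\max\{\|y-\mathcal M_\sigma(y)\|^2,\ \operatorname{dist}(y,\operatorname{supp}\mu)^2\}\le h_\sigma(y)\le\tfrac12(\|y-x\|+r)^2-\sigma^2\log\mu(\mathbb B(x,r)).$$
- (iii) *Under dithering, almost surely (14) fails for only finitely many $j$.*

*Proof.* (i) The posterior has finite moments and finite relative entropy, because of its Gaussian factor. Substituting its density gives the Gibbs identity

$$Q_\sigma(y,\pi)=\tfrac12\int\|y-x\|^2d\pi+\sigma^2\mathrm{KL}(\pi\,|\,\mu)=h_\sigma(y)+\sigma^2\mathrm{KL}(\pi\,|\,\pi_{\sigma,y}).$$

The last term is nonnegative and vanishes at $\pi=\pi_{\sigma,y}$.

(ii) The first lower bound follows from (i), since $V,K\ge0$. For the second, bound the integrand in $h_\sigma$ by its maximum over the support. For the upper bound, restrict the integral to $\mathbb B(x,r)$.

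(iii) Apply (ii) with a fixed ball of positive mass. This gives $\|\mathcal M_\sigma(y)\|\le C_0(1+\|y\|)$ for all $\sigma\le\sigma_0$, with $C_0$ deterministic. Differentiation under the integral gives

$$\operatorname{div}\mathcal M_\sigma(y)=V(\pi_{\sigma,y})/\sigma^2\ge0.$$

For fixed $z$ and $\xi\sim\mathcal N(0,I)$, Gaussian integration by parts yields

$$\mathbb E\,V(\pi_{\sigma,z+\sigma\xi})=\sigma\,\mathbb E\langle\xi,\mathcal M_\sigma(z+\sigma\xi)\rangle\le C_0'\,\sigma(1+\|z\|),\tag{24}$$

with $C_0'$ deterministic. To justify this step, integrate over balls of growing radius. The boundary terms vanish by the linear growth of $\mathcal M_\sigma$, and the left side converges by monotone convergence.

On the event that level $s_j$ is reached, $z_{k_j}$ is determined before $\xi_j$ is drawn. By (24) and Markov's inequality, the second bound in (14) fails with conditional probability at most $C_0's_j^{1/2}$. The first fails with probability at most $ns_j^{3/2}$. Both are summable in $j$, so the Borel–Cantelli lemma applies. ∎

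## Appendix C: Proof of Theorem 2

### 1. Upper bound

If $\rho_k$ is bounded, then $\tau(\varepsilon)=O(\log(1/\varepsilon))$. Otherwise, $Y_j^2=O(j)$ in (12), and $R_j$ is bounded. So for each $h\in(0,\frac12\log\gamma)$ there is $C$ with $a_j\le Ce^{-hj}$.

Put $L=\log(C/\varepsilon)$. If $hj\ge L$, block $j$ contains no residual above $\varepsilon$. Otherwise it contains at most $1+(L-hj)/\log(1/\eta)$ of them. Summing over $j$ gives

$$\tau(\varepsilon)\le\frac{L^2}{2h\log(1/\eta)}+O(L).$$

Letting $h\uparrow\frac12\log\gamma$ proves $\Lambda\le1$.

### 2. Lower bounds

Let $n=1$. For Part 2, put $m=1$ and $\nu=2-1/\eta$. For Part 3, put $m=3$ and $\nu=1$. We construct a run with $\Lambda\ge1/m$.

Choose $q_i\in[\eta/2,\eta)$ increasing to $\eta$. Put

$$c_i=\gamma^{-mi/2},\qquad J_0=0,\qquad J_l=l!\quad(l\ge1),\qquad\varepsilon_l=\tfrac14\nu\eta\,c_{J_l+1}.$$

For $J_{l-1}<i\le J_l$, let *segment $i$* consist of those terms of $c_i,\,c_iq_i,\,c_iq_i^2,\dots$ that exceed $\varepsilon_l$. Its last term is at most $2\varepsilon_l/\eta<\nu c_{i+1}$. Concatenate the segments into a sequence $r_1,r_2,\dots$, and set $r_0=r_{-1}=0$.

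*Part 2.* Let $f(0)=0$ and $f=+\infty$ elsewhere. Prescribe

$$x_k=0,\qquad v_k=r_k,\qquad u_k=\sum_{t>k}r_t.$$

Steps 1 and 3 hold, and $\Delta_k=r_k+|r_k-r_{k-1}|$. At the first position of segment $i$, we have $\Delta_k>(2-\nu)c_i=c_i/\eta$. At the second position, $\Delta_k=c_i$. At later positions, $\Delta_k=q_i\Delta_{k-1}$. So the penalty increases at most once per segment.

*Part 3.* Let $f=0$. Prescribe

$$v_k=\sum_{t\le k}r_t,\qquad u_k=-r_k,\qquad x_0=0,\qquad x_{k+1}=v_k+r_k.$$

Steps 1 and 3 hold, and $\Delta_k=|2r_{k-1}-r_{k-2}|+r_k+|r_k-r_{k-1}|$. From the fourth position of segment $i$ onwards, $\Delta_k=q_i\Delta_{k-1}$. So the penalty increases at most three times per segment.

*The denoiser.* In both constructions, the prescribed residuals determine $\sigma_k$ through Step 4, and the inputs $z_k$ are distinct. Define $\mathcal D_{\sigma_k}(z_k)=v_{k+1}$, and $\mathcal D_\sigma(z)=z$ at all other pairs $(\sigma,z)$. Algorithm 1 then produces the prescribed run.

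If $k+1$ lies in segment $i$, at most $mi$ increases have occurred, so $\sigma_k\ge\sigma_0c_i$. Also,

$$|z_k-v_{k+1}|=|u_{k+1}|\le\sum_{t\ge i}\frac{c_t}{1-\eta}=O(c_i).$$

Hence the denoiser is bounded.

*The stopping time.* Up to the end of segment $J_l$, we have $\Delta_k\ge r_k>\varepsilon_l$. Since $J_{l-1}/J_l\to0$ and $q_i\to\eta$,

$$\tau(\varepsilon_l)\ge\sum_{J_{l-1}<i\le J_l}\frac{\log(c_i/\varepsilon_l)}{\log(1/q_i)}\ge(1-o(1))\,\frac{mJ_l^2\log\gamma}{4\log(1/\eta)}.$$

Finally, $\log(1/\varepsilon_l)\sim\frac12mJ_l\log\gamma$. This gives $\Lambda\ge1/m$. For $m=1$, the upper bound makes it an equality. ∎
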